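\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[Utility of dividends with proportional reinsurance]{Optimal power utility of dividends with proportional reinsurance: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the problem, studied by Liang and Palmowski, of choosing dividends and proportional reinsurance in a Brownian risk model so as to maximize expected discounted power utility with exponent $p\in(0,1)$. Their two main theorems are false as stated: a constant of integration which they set to zero is strictly negative. We prove corrected versions by an elementary argument, which reduces the constrained Hamilton--Jacobi--Bellman equation to one first-order equation on the real line. The argument gives the value function, an optimal strategy and their behavior for large reserves. It covers cheap and non-cheap reinsurance together and needs none of their additional parameter restrictions. Under those restrictions we recover their formulas with one extra term. Two numerical counterexamples to the original statements are included.
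\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Dividends and reinsurance are two standard controls in diffusion models of an insurance company. H{\o}jgaard and Taksar \cite{HT} combined them to maximize expected discounted dividends. Hubalek and Schachermayer \cite{HS} maximized the expected utility of the dividend rate in a model without reinsurance, and Liang and Palmowski \cite{LP} added proportional reinsurance to that model. Since the retained share of the risk cannot exceed one, their problem is a relative of consumption problems with portfolio constraints. These were treated by viscosity methods in Zariphopoulou \cite{Z} and Vila and Zariphopoulou \cite{VZ}. The closest such model we know is that of Tian and Zhu \cite{TZ}, who put a constant cap on the risky position and describe the value function in two regions, with a second-order equation in the region where the cap binds.

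The aim of this note is a short, self-contained solution of the problem of \cite{LP}, which we now recall. Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $a,b,\beta>0$ and safety loadings $\eta\ge\theta>0$. Reinsurance is called \emph{non-cheap} if $\eta>\theta$ and \emph{cheap} if $\eta=\theta$. A strategy is a progressively measurable pair consisting of a reinsured proportion $q_t\in[0,1]$ and a locally integrable dividend rate $c_t\ge0$. The reserve satisfies
\begin{equation}\label{sde}
dX_t=\big((\theta-\eta q_t)a-c_t\big)\,dt+b(1-q_t)\,dW_t,\qquad X_0=x>0.
\end{equation}
With the ruin time $\tau=\inf\{t\ge0:X_t<0\}$, the value function is
\[
V(x)=\sup_{(q,c)}\E_x\int_0^\tau e^{-\beta t}u(c_t)\,dt,\qquad u(c)=\frac{c^p}{p},\quad p\in(0,1).
\]
In \cite{LP} it is also required that dividends do not cause ruin. This makes no difference here: our upper bound holds for all strategies, and our optimal strategy pays only while the reserve is positive.

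The main results of \cite{LP} are its Theorems 7 and 11 (we refer throughout to the arXiv version). Under Assumptions \ref{as1} and \ref{as2} below, respectively, they assert that reinsurance is bought exactly below a threshold, give formulas for this threshold and for $V$ below it, and describe $V$ above it by a differential equation. \emph{These theorems cannot be proved as stated, because the formulas are incorrect.} For every choice of parameters that they cover, the stated value is too large and the stated threshold is too small (Proposition \ref{compare}). The reason is one familiar from \cite{VZ}: a constraint that may bind later affects the solution even where it is slack.

We prove instead Theorems \ref{noncheap} and \ref{cheap}. They have the same hypotheses as the original theorems, the same threshold structure and the same equation above the threshold, and they restore the missing term. Both follow from Theorem \ref{main}, which holds for all the parameters introduced above. The asymptotics stated in \cite[Theorem 6]{LP} are correct, and we prove them too.

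The simplification comes from the choice of unknown. We work with the \emph{value} of the maximum over $q\in[0,1]$, suitably normalized. It solves a single first-order equation that is valid on both sides of the threshold, and the threshold structure amounts to its being increasing. There is therefore no pasting of solutions and no separate check that $q=0$ remains optimal for large reserves. We also do without the dynamic programming principle and the analysis of the nonlinear equation in \cite{HS}, both used in \cite{LP}, and without viscosity solutions.

Three devices are borrowed. The substitution $v'=e^{-\xi}$ is used in \cite{LP} below the threshold, and changes of variable of this kind appear already in Karatzas et al.\ \cite{KLSS}. Lemma \ref{ode} is an ``antifunnel'' argument in the sense of Hubbard and West \cite{HW}. The shift by $\varepsilon$ in Lemma \ref{verif} follows Davis and Norman \cite{DN}; see also Herdegen et al.\ \cite{HHJ}. No result of these works is assumed.

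Section \ref{sec:hjb} solves the control problem. Sections \ref{sec:noncheap} and \ref{sec:cheap} derive the formulas for non-cheap and cheap reinsurance. Section \ref{sec:num} gives the counterexamples, and Section \ref{sec:concl} concludes.

\section{HJB equation}\label{sec:hjb}

Put
\[
\mu=\eta a,\qquad \delta=(\eta-\theta)a,\qquad \kappa=\frac{2b^2}{\mu^2},\qquad \alpha=1+\beta\kappa,\qquad \gamma=\frac1{1-p},
\]
and
\[
\mathcal L^{q,c}v=\big(\mu(1-q)-\delta-c\big)v'+\tfrac12b^2(1-q)^2v''-\beta v .
\]
The Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
\max_{0\le q\le1,\ c\ge0}\big\{\mathcal L^{q,c}v(x)+u(c)\big\}=0,\qquad x>0.
\end{equation}
We first record a standard verification lemma.

\begin{lemma}\label{verif}
Let $v\in C^2(0,\infty)$ be nonnegative.
\begin{enumerate}
\item[(i)] If $\mathcal L^{q,c}v+u(c)\le0$ for all $q\in[0,1]$ and $c\ge0$, then $V\le v$.
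\item[(ii)] Suppose that $v$ is concave, $v(0+)=0$, and \eqref{hjb} holds with maximizers $q(x),c(x)$ that are locally Lipschitz on $(0,\infty)$. Then $V=v$. It is optimal to use $(q(X_t),c(X_t))$ until $X$ reaches zero, and $(0,0)$ afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For any strategy and any $\varepsilon>0$, It\^o's formula shows that
\[
e^{-\beta(t\wedge\tau)}v(X_{t\wedge\tau}+\varepsilon)+\int_0^{t\wedge\tau}e^{-\beta s}u(c_s)\,ds
\]
is a local supermartingale. Being nonnegative, it is a supermartingale. Hence $V(x)\le v(x+\varepsilon)$, and we let $\varepsilon\downarrow0$.

(ii) With the feedback controls, \eqref{sde} has a unique strong solution up to $\sigma=\lim\sigma_n$, where $\sigma_n$ is the exit time from $(1/n,n)$. Set $q_t=c_t=0$ for $t\ge\sigma$. For $t<\sigma$,
\[
X_t+\int_0^tc_s\,ds\le Z_t:=x+\theta at+b\int_0^t(1-q_s)\,dW_s,
\]
and $\E\sup_{s\le t}|Z_s|\le x+\theta at+2b\sqrt t$ by Doob's inequality. So on $\{\sigma<\infty\}$ we have $\int_0^\sigma c_s\,ds<\infty$ and $X_\sigma=0$. In particular the strategy is admissible and $\sigma\le\tau$. By It\^o's formula and \eqref{hjb},
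\[
v(x)=\E_x\int_0^{t\wedge\sigma_n}e^{-\beta s}u(c_s)\,ds+\E_x\big[e^{-\beta(t\wedge\sigma_n)}v(X_{t\wedge\sigma_n})\big].
\]
Concavity gives $v(y)\le K(1+y)$ for some $K$. By dominated convergence and $v(0+)=0$, the last term tends, as $n\to\infty$, to
\[
e^{-\beta t}\,\E_x[v(X_t);\,t<\sigma]\le Ke^{-\beta t}\big(1+x+\theta at+2b\sqrt t\big).
\]
Letting $t\to\infty$ shows that the strategy earns $v(x)$. Together with (i), this proves the claim.
\end{proof}

To solve \eqref{hjb}, define on $[0,\mu)$
\[
H(z)=\begin{cases}\kappa z,&0\le z\le\mu/2,\\[2pt] \dfrac{b^2}{2(\mu-z)},&\mu/2\le z<\mu,\end{cases}
\qquad\qquad F(z)=z+\beta H(z).
\]
The two branches of $H$ have the same value and slope at $\mu/2$, and the second is strictly convex. Thus $F$ is a $C^1$ bijection of $[0,\mu)$ onto $[0,\infty)$, with
\begin{equation}\label{F}
F'\ge\alpha,\qquad F(z)=\alpha z\ \text{ for } z\le\mu/2,\qquad F(z)>\alpha z\ \text{ for } z>\mu/2.
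\end{equation}
The function $H$ is chosen so that, for $0<z<\mu$,
\begin{equation}\label{max}
\max_{0\le k\le1}\Big\{\mu k-\frac{b^2k^2}{2H(z)}\Big\}=z,\qquad\text{attained only at } k=\min\{1,2z/\mu\}.
\end{equation}
Indeed, the parabola has its vertex at $k=\mu H(z)/b^2$. If $z\le\mu/2$, this is $2z/\mu\le1$, and the value there is $H(z)/\kappa=z$. Otherwise the vertex exceeds $1$, and the value at $k=1$ is $\mu-(\mu-z)=z$.

The whole solution is built from the following function.

\begin{lemma}\label{ode}
The equation
\begin{equation}\label{z}
z'(\xi)=F(z(\xi))-\delta-e^{\gamma\xi}
\end{equation}
has exactly one solution $z:\R\to(0,\mu)$. It satisfies $z'>0$, $z(+\infty)=\mu$ and $F(z(-\infty))=\delta$.
\end{lemma}

\begin{proof}
Let $\ell(\xi)=F^{-1}(\delta+e^{\gamma\xi})$, so that $\ell'>0$ and $\ell(+\infty)=\mu$. A solution of \eqref{z} has positive slope where it lies above $\ell$. Where it meets $\ell$ its slope is zero, so $(z-\ell)'<0$ there.

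Solve \eqref{z} backwards from $z_n(n)=\ell(n)$. Then $z_n>\ell$ just to the left of $n$. The two functions cannot meet again, since at the nearest meeting point we would have $(z_n-\ell)'\ge0$. Hence $z_n$ is increasing and $\ell(\xi)<z_n(\xi)<\ell(n)$ for $\xi<n$, so $z_n$ exists on $(-\infty,n]$.

Distinct solutions do not meet, and $z_{n+1}(n)>\ell(n)=z_n(n)$. Therefore $z_n$ increases with $n$ to a limit $z>\ell$. For $\xi\le n-1$, integrating \eqref{z} gives
\[
F(z_n(\xi))\le\int_\xi^{\xi+1}F(z_n(s))\,ds\le\mu+\delta+e^{\gamma(\xi+1)}.
\]
So $z<\mu$, and dominated convergence in the integrated equation shows that $z$ solves \eqref{z}. From $z>\ell$ we get $z'>0$ and $z(+\infty)=\mu$. As $\xi\to-\infty$, the derivative $z'$ tends to $F(z(-\infty))-\delta$, which must vanish because $z$ is bounded.

Finally, the positive difference $d$ of two distinct solutions would satisfy $d'\ge\alpha d$ by \eqref{F}, and so would be unbounded.
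\end{proof}

From now on $z$ denotes this solution. Set
\begin{equation}\label{w}
w(\xi)=\frac{e^{-\xi}}{\beta}\Big[z(\xi)-\delta+\frac{1-p}{p}e^{\gamma\xi}\Big].
\end{equation}
Equation \eqref{z} says precisely that
\begin{equation}\label{wprime}
w'(\xi)=\frac{e^{-\xi}}{\beta}\big[z'-z+\delta+e^{\gamma\xi}\big]=e^{-\xi}H(z(\xi)).
\end{equation}
We next locate the point $\xi_0$ at which $w$ vanishes.
\begin{itemize}
\item If $\delta>0$, then $z(-\infty)=F^{-1}(\delta)<\delta$. The bracket in \eqref{w} increases strictly from a negative limit to $+\infty$, and we let $\xi_0$ be its zero.
\item If $\delta=0$, we put $\xi_0=-\infty$. Here $z(-\infty)=0$, so near $-\infty$ equation \eqref{z} reads $z'=\alpha z-e^{\gamma\xi}$. There $z$ is a linear combination of $e^{\alpha\xi}$ and $e^{\gamma\xi}$ (or $\xi e^{\gamma\xi}$, if $\alpha=\gamma$). Since $\alpha,\gamma>1$, we have $w(-\infty)=0$, and $H(z)$ is integrable at $-\infty$.
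\end{itemize}
In both cases $H(z)$ is positive and increasing, so
\begin{equation}\label{g}
g(\xi)=\int_{\xi_0}^\xi H(z(s))\,ds
\end{equation}
is an increasing $C^2$ diffeomorphism of $(\xi_0,\infty)$ onto $(0,\infty)$. Define $\xi^*$ by $z(\xi^*)=\mu/2$. Put $x^*=g(\xi^*)$ if $\xi^*>\xi_0$, and $x^*=0$ otherwise.

\begin{theorem}\label{main}
Let $\eta\ge\theta>0$ and $p\in(0,1)$, and write $x=g(\xi)$. The value function is $C^2$, increasing and strictly concave on $(0,\infty)$, and $V(x)=w(\xi)$. An optimal strategy is given by
\begin{equation}\label{opt}
c(x)=V'(x)^{-\frac1{1-p}}=e^{\gamma\xi},\qquad q(x)=\Big(1-\frac{2z(\xi)}{\mu}\Big)^+.
\end{equation}
The function $q$ is positive and strictly decreasing on $(0,x^*)$. On $(x^*,\infty)$ it vanishes, and there
\begin{equation}\label{upper}
\theta aV'+\tfrac12b^2V''+\frac{1-p}{p}(V')^{-\frac p{1-p}}-\beta V=0.
\end{equation}
If $x^*>0$, then
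\begin{equation}\label{bc}
V'(x^*)=e^{-\xi^*},\qquad \frac{V'(x^*)}{V''(x^*)}=-\frac{b^2}{\eta a}.
\end{equation}
\end{theorem}

\begin{proof}
Define $v(g(\xi))=w(\xi)$. Then $v(0+)=0$, and \eqref{wprime} and \eqref{g} give
\begin{equation}\label{der}
v'(x)=e^{-\xi}>0,\qquad v''(x)=-\frac{e^{-\xi}}{H(z(\xi))}<0.
\end{equation}
With $k=1-q$ we therefore have
\[
\mathcal L^{q,c}v+u(c)=e^{-\xi}\Big(\mu k-\frac{b^2k^2}{2H(z)}-\delta\Big)+\big(u(c)-ce^{-\xi}\big)-\beta w .
\]
By \eqref{max}, the first term has maximum $e^{-\xi}(z-\delta)$. The second has maximum $\frac{1-p}{p}e^{(\gamma-1)\xi}$, attained at $c=e^{\gamma\xi}$. By \eqref{w} these two maxima add up to $\beta w$. So $v$ solves \eqref{hjb} with the locally Lipschitz maximizers \eqref{opt}, and Lemma \ref{verif} applies.

The assertions about $q$ follow from $z'>0$. Equation \eqref{upper} is \eqref{hjb} with $q=0$, and \eqref{bc} is \eqref{der} at $\xi^*$.
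\end{proof}

The behavior for large reserves needs only one more integration.

\begin{theorem}\label{asym}
Let $\eta\ge\theta>0$ and $p\in(0,1)$. As $x\to\infty$, we have $q(x)=0$ eventually, and
\[
c(x)\sim\frac{\beta}{1-p}\,x,\qquad V(x)\sim\Big(\frac{1-p}{\beta}\Big)^{1-p}\frac{x^p}{p}.
\]
\end{theorem}

\begin{proof}
Since $z$ is bounded, integrating $\beta g'=z'-z+\delta+e^{\gamma\xi}$ gives $\beta g(\xi)=(1-p)e^{\gamma\xi}+O(\xi)$. This proves the claim for $c$. By \eqref{w}, $V(x)\sim\frac{1-p}{\beta p}c(x)^p$. The claim for $q$ is part of Theorem \ref{main}.
\end{proof}

It remains to write the solution in closed form below $x^*$. We do this under the two sets of hypotheses used in \cite{LP}.

\begin{assumption}\label{as1}
$\eta>\theta$, $\alpha(1-p)>1$ and $2(\eta-\theta)<\alpha(1-p)\eta$.
\end{assumption}

\begin{assumption}\label{as2}
$\eta=\theta$ and $\alpha(1-p)>1$.
\end{assumption}

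In our notation, $\alpha(1-p)>1$ means $\alpha>\gamma$, and the last inequality of Assumption \ref{as1} means $\gamma\delta/\alpha<\mu/2$.

\section{Non-cheap reinsurance}\label{sec:noncheap}

The two propositions of this section also cover $\eta=\theta$. For $\xi\le\xi^*$, equation \eqref{z} is the linear equation $z'=\alpha z-\delta-e^{\gamma\xi}$. When $\alpha>\gamma$, the latter has the particular solution
\[
\bar z(\xi)=\frac{e^{\gamma\xi}}{\alpha-\gamma}+\frac\delta\alpha=\frac{Be^{\gamma\xi}+D}{\kappa},
\qquad B=\frac{\kappa}{\alpha-\gamma},\quad D=\frac{\kappa\delta}{\alpha}.
\]
These are the constants $B$ and $D$ of \cite{LP}.

\begin{prop}\label{linear}
Let $\eta\ge\theta$ and $\alpha(1-p)>1$. Then $z<\bar z$ on $\R$, and for $\xi\le\xi^*$,
\[
H(z(\xi))=\kappa z(\xi)=Ae^{\alpha\xi}+Be^{\gamma\xi}+D,
\]
where
\begin{equation}\label{A}
A=-\kappa\int_{\xi^*}^\infty e^{-\alpha s}\big(F(z(s))-\alpha z(s)\big)\,ds<0.
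\end{equation}
\end{prop}

\begin{proof}
The function $e^{-\alpha\xi}(z-\bar z)$ tends to $0$ at $+\infty$, because $z$ is bounded and $\alpha>\gamma$. Its derivative is $e^{-\alpha\xi}(F(z)-\alpha z)$, which by \eqref{F} is zero for $\xi\le\xi^*$ and positive for $\xi>\xi^*$. So the function is negative everywhere, and it equals $A/\kappa$ for $\xi\le\xi^*$.
\end{proof}

We can now state the corrected form of \cite[Theorem 7]{LP}.

\begin{theorem}\label{noncheap}
Under Assumption \ref{as1} we have $x^*>0$. For $0<x\le x^*$,
\[
V(x)=\frac{e^{-\xi}}{\beta}\Big[-(\eta-\theta)a+\frac{\eta^2a^2}{2b^2}\big(Ae^{\alpha\xi}+Be^{\gamma\xi}+D\big)+\frac{1-p}{p}e^{\gamma\xi}\Big],
\]
where $A<0$ is given by \eqref{A} and $\xi\in(\xi_0,\xi^*]$ is determined by
\[
x=g(\xi)=\frac A\alpha\big(e^{\alpha\xi}-e^{\alpha\xi_0}\big)+(1-p)B\big(e^{\gamma\xi}-e^{\gamma\xi_0}\big)+D(\xi-\xi_0).
\]
For $x>x^*$, the function $V$ solves \eqref{upper}--\eqref{bc}. An optimal strategy is
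\[
c(x)=V'(x)^{-\frac1{1-p}},\qquad
q(x)=\begin{cases}1-\dfrac{\eta a}{b^2}g'(\xi),&0<x\le x^*,\\[4pt]0,&x>x^*.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $z_0=z(\xi_0)$. The condition $w(\xi_0)=0$ reads $e^{\gamma\xi_0}=(\gamma-1)(\delta-z_0)$. Inserting this into $z_0<\bar z(\xi_0)$ gives $(\alpha-1)z_0<(\alpha-1)\gamma\delta/\alpha$. Hence
\begin{equation}\label{z0}
z_0<\gamma\delta/\alpha<\mu/2,
\end{equation}
so $\xi_0<\xi^*$ and $x^*>0$. The rest is Theorem \ref{main}, with $z$ taken from Proposition \ref{linear}.
\end{proof}

The formulas of \cite{LP} are what one obtains with $A=0$, that is, with $\bar z$ in place of $z$. More precisely, let $\bar w$ be given by \eqref{w} with $\bar z$ in place of $z$, and let $\bar\xi_0$ be its zero (with $\bar\xi_0=-\infty$ if $\delta=0$). The computation leading to \eqref{z0}, now with equality, gives $\bar z(\bar\xi_0)=\gamma\delta/\alpha$. Put
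\[
\bar g(\xi)=\int_{\bar\xi_0}^\xi\kappa\bar z(s)\,ds,\qquad \bar v(\bar g(\xi))=\bar w(\xi),\qquad \bar x=\bar g\big(\bar z^{-1}(\mu/2)\big).
\]
Theorems 7 and 11 of \cite{LP} assert that the threshold is $\bar x$ and that $V=\bar v$ on $(0,\bar x]$.

\begin{prop}\label{compare}
Under Assumption \ref{as1} or Assumption \ref{as2}, $V(x)<\bar v(x)$ for every $x>0$, and $x^*>\bar x$.
\end{prop}

\begin{proof}
As in \eqref{wprime}, $\bar w'=e^{-\xi}\kappa\bar z$, and so $\bar v'(\bar g(\xi))=e^{-\xi}$. Both $w$ and $\bar w$ increase to $+\infty$, and $w<\bar w$ by Proposition \ref{linear}. Hence $w^{-1}>\bar w^{-1}$ on $(0,\infty)$, and for $y>0$,
\[
V^{-1}(y)=\int_0^y\exp\big(w^{-1}(r)\big)\,dr>\int_0^y\exp\big(\bar w^{-1}(r)\big)\,dr=\bar v^{-1}(y).
\]
This proves $V<\bar v$.

Next take $r=z(\xi)$ and $r=\bar z(\xi)$ as the variables of integration in $g$ and $\bar g$. We have $z^{-1}>\bar z^{-1}$ on $(\gamma\delta/\alpha,\mu/2)$. Also $z(\xi_0)\le\gamma\delta/\alpha$, by \eqref{z0} if $\delta>0$ and because both sides vanish if $\delta=0$. Therefore
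\[
x^*=\int_{z(\xi_0)}^{\mu/2}\frac{\kappa r\,dr}{\alpha r-\delta-e^{\gamma z^{-1}(r)}}
>\int_{\gamma\delta/\alpha}^{\mu/2}\frac{\kappa r\,dr}{\alpha r-\delta-e^{\gamma\bar z^{-1}(r)}}=\bar x,
\]
the denominators being the positive derivatives $z'$ and $\bar z'$.
\end{proof}

\begin{remark}
The term $Ae^{\alpha\xi}$ does appear in the proof of \cite[Proposition 3]{LP}, where negative values of $A$ are excluded on the grounds of concavity. But concavity requires $Ae^{\alpha\xi}+Be^{\gamma\xi}+D$ to be positive only where it represents $g'$, that is, up to $\xi^*$. This does not force $A\ge0$. Once $A=0$ is imposed, the conditions at the threshold determine the continuation. No freedom is then left to make it the distinguished solution of \cite{HS}, as the proof of \cite[Proposition 5]{LP} requires.
\end{remark}

\section{Cheap reinsurance}\label{sec:cheap}

Now let $\eta=\theta$, so that $\delta=D=0$ and $\xi_0=-\infty$. Under Assumption \ref{as2}, put
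\[
m=\frac{\gamma}{B}=\frac{\beta}{1-p}-\frac{\theta^2a^2}{2b^2}\frac{p}{(1-p)^2}>0,\qquad M=m^{p-1}.
\]
In this case $\bar v(x)=Mx^p/p$ and $\bar x=b^2(1-p)/(\theta a)$. The corrected form of \cite[Theorem 11]{LP} is as follows.

\begin{theorem}\label{cheap}
Under Assumption \ref{as2} we have $x^*>b^2(1-p)/(\theta a)$. On $(0,x^*]$ the value function is given by
\[
x=\frac{e^{\gamma\xi}}{m}+\frac A\alpha e^{\alpha\xi},\qquad
V(x)=\frac{e^{p\gamma\xi}}{pm}+\frac{A}{\alpha-1}e^{(\alpha-1)\xi},\qquad \xi\le\xi^*,
\]
with $A<0$ as in \eqref{A}. For $x>x^*$, the function $V$ solves \eqref{upper}--\eqref{bc}. An optimal strategy is
\[
c(x)=V'(x)^{-\frac1{1-p}},\qquad
q(x)=\begin{cases}1-\dfrac{\theta a}{b^2}\Big(\dfrac{x}{1-p}+\dfrac{\alpha-\gamma}{\alpha}Ae^{\alpha\xi}\Big),&0<x\le x^*,\\[6pt]0,&x>x^*.\end{cases}
\]
Moreover, $V(x)<Mx^p/p$ for all $x>0$, while $V(x)\sim Mx^p/p$ as $x\downarrow0$.
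\end{theorem}

\begin{proof}
By Proposition \ref{linear}, $g'=Ae^{\alpha\xi}+(\gamma/m)e^{\gamma\xi}$ for $\xi\le\xi^*$. Integrating $g'$ and $w'=e^{-\xi}g'$ from $-\infty$, and using $\gamma-1=p\gamma$, gives the formulas for $x$ and $V$. Theorem \ref{main} gives the equation above $x^*$ and the strategy, with $q=1-\theta ag'/b^2$ below $x^*$. The two strict inequalities are Proposition \ref{compare}. Finally, since $\alpha>\gamma$, the terms containing $A$ are negligible as $\xi\to-\infty$. Thus $e^{\gamma\xi}\sim mx$ and $V(x)\sim m^{p-1}x^p/p$.
\end{proof}

\section{Numerical examples}\label{sec:num}

The failure of the original statements can be checked by hand, using only Lemma \ref{verif}(i). Take $p=1/2$, $a=\beta=\eta=1$ and $\theta\le1$. The function $v(x)=x+2$ satisfies
\[
\mathcal L^{q,c}v+u(c)=(\theta-q)+(2\sqrt c-c)-(x+2)\le-x<0.
\]
Hence, whatever the value of $b$,
\begin{equation}\label{bound}
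V(x)\le x+2 .
\end{equation}

For cheap reinsurance, let $\theta=1$ and $b^2=9/17$. Then $\alpha=35/17>2$, so Assumption \ref{as2} holds, and $M=3$, $\bar x=9/34>1/4$. According to \cite[Theorem 11]{LP} we would have $V(1/4)=3$, whereas \eqref{bound} gives $V(1/4)\le9/4$.

For non-cheap reinsurance, let $\theta=0.9$ and $b^2=0.505$. Then $\alpha=2.01$, Assumption \ref{as1} holds, and $e^{2\bar\xi_0}=1/2010$. At $\xi=\bar\xi_0+\ln2$ we have $\bar z(\xi)=50/201<\mu/2$, so the point
\[
x=\bar g(\xi)=\frac{101}{2010}\Big(\frac32+\ln2\Big)<0.12
\]
lies below $\bar x$. According to \cite[Theorem 7]{LP} we would have $V(x)=\bar w(\xi)=151.5/\sqrt{2010}>3.3$, whereas \eqref{bound} gives $V(x)<2.12$.

The correct solution can be computed from the functions $z_n$ in the proof of Lemma \ref{ode}. The inequality $(z-z_n)'\ge\alpha(z-z_n)$ gives
\[
0<z(\xi)-z_n(\xi)\le\mu e^{-\alpha(n-\xi)},\qquad \xi\le n.
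\]
So a single backward integration of \eqref{z} approximates $z$ with an exponentially small error.

\section{Conclusions}\label{sec:concl}

For power utility with $p\in(0,1)$ and all loadings $\eta\ge\theta>0$, the value function and an optimal strategy are determined by the unique solution of \eqref{z} with values in $(0,\mu)$. Its monotonicity gives the threshold form of reinsurance, and its boundedness gives the asymptotics for large reserves. This confirms the qualitative picture of \cite{LP}. Under the assumptions of that paper, the formulas below the threshold need the additional term $Ae^{\alpha\xi}$ with $A<0$, which lowers the value and raises the threshold. The constants $A$ and $x^*$ are determined by \eqref{z}; we do not claim closed forms for them.

\end{document}
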